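\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
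\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Phase Retrieval Without Small-Ball Assumptions\\ from an Arbitrary Set of Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krahmer and Liu proved that PhaseLift stably recovers all non-peaky signals in dimension $n$ from $O(n)$ independent subgaussian measurements, with no small-ball condition. In optical terms, their model spends a new random mask on every recorded intensity.

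We show that $O(\log n)$ masks are enough for the same guarantee, still with $O(n)$ intensities, and that the recorded frequencies may be prescribed arbitrarily. For \emph{every} set of $q$ Fourier frequencies, PhaseLift recovers all non-peaky signals from $O(n/q+\log n)$ random phase masks, with a dimension-free error bound. For every such set, no method achieves this with a smaller order of masks. The case of real signals, Bernoulli masks and the $q$ lowest frequencies is included.

These results follow from a general theorem. The Fourier transform may be replaced by any $q\times n$ matrix $\bB$ with unimodular entries, and then $O(\norm{\bB}^2/q+\log n)$ subgaussian masks suffice, under a mild nondegeneracy condition. The theorem of Krahmer and Liu is the case $q=1$.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, PhaseLift, random masks, partial Fourier measurements, uniform recovery, mutual information
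\end{IEEEkeywords}

\section{Introduction}

\subsection{Phase Retrieval with Random Masks}

In phase retrieval one has to determine a signal $\bx\in\CC^n$, up to a global phase, from $m$ noisy intensities $\abs{\ba_i^T\bx}^2+w_i$. In a typical imaging system the signal is multiplied by a known mask and passes through a fixed linear transform, after which $q$ detector pixels record intensities. With masks $\bd_1,\dots,\bd_L\in\CC^n$ and a transform $\bB=(b_{kj})\in\CC^{q\times n}$, the data are
\begin{equation}\label{eq-data}
y_{\ell k}=\Bigl\lvert\sum_{j=1}^n b_{kj}d_{\ell j}x_j\Bigr\rvert^2+w_{\ell k},\quad \ell\in[L],\ k\in[q].
\end{equation}
There are $m=qL$ measurements. In the far field, $\bB$ consists of rows of the Fourier matrix. The apparatus decides which rows these are: a small aperture removes the high frequencies, and a beam stop removes the low ones.

Masks that change only the phase are of special interest \cite{fann}. They give measurement vectors with unimodular entries, so all standard basis vectors produce the same data. Krahmer and Liu \cite{KL} dealt with this ambiguity by considering \emph{$\mu$-flat} signals, for which $\norm{\bx}_\infty\le\mu\norm{\bx}_2$. We ask how many masks are needed to recover all such signals when the transform $\bB$ is given.

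\subsection{Independent Measurements and Coded Diffraction Patterns}

Earlier guarantees for PhaseLift \cite{CSV,CL} concern the two extreme cases of \eqref{eq-data}.

If $\bB$ is a single row of ones, the measurement vectors are the masks themselves, and they are independent. For real subgaussian entries, \cite[Thm.~V.1]{KL} shows that $m=O(n)$ measurements allow uniform recovery of all $\mu$-flat signals, for some constant $\mu>0$, with error $O(\norm{\bw}_1/m)$. This dispenses with the small-ball and fourth-moment conditions used by Eldar and Mendelson \cite{EM}. Krahmer and St\"oger \cite{KS} extended the theorem to complex signals, with $\mu=1/81$, an error bound in trace norm, and failure probability $e^{-\Omega(m)}$. Heavy-tailed measurements are studied in \cite{HLheavy}. In this setting the number of intensities is optimal, but the number of masks is of order $n$.

If $\bB$ is the full Fourier matrix, the data are coded diffraction patterns. Cand\`es, Li and Soltanolkotabi \cite{CLS} showed that $O(\log^4n)$ masks suffice. Gross, Krahmer and Kueng \cite{GKK} reduced this to $O(\log^2n)$, and Huang and Li \cite{HL} reached the optimal order $O(\log n)$. These three theorems treat one fixed signal and use masks of varying amplitude. Noise is considered in \cite{HWZ,CJWX}; the latter paper obtains the expected scaling of the error up to logarithmic factors. Here the number of masks is small, but every frequency is recorded, so $m$ is at least of order $n\log n$.

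Less is known between the extremes. Reconstruction beyond the resolution of the detector has been demonstrated with random phase masks \cite{KSPE}, and there are guarantees for sparse signals with specially designed masks \cite{JSFEH}. We know of no earlier guarantee with $O(n)$ intensities for general flat signals and an arbitrary prescribed set of frequencies.

\subsection{Our Results}

Let $\bB$ be any $q\times n$ matrix with unimodular entries, and put $\rho=\norm{\bB}^2/q$. Our main result, Theorem~\ref{thm-main}, says that
\begin{equation}\label{eq-intro}
L\ge C(\rho+\log n)
\end{equation}
subgaussian masks suffice for uniform, stable recovery of all $\mu$-flat signals by PhaseLift. The only other hypothesis is a nondegeneracy condition, which holds for every $\bB$ if, for example, the mask entries are uniform on the unit circle or on $\{\pm1,\pm\ii\}$. Any $\mu<1/\sqrt2$ is allowed, and flatness is not needed if the mask amplitude is not constant. We point out three aspects.

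First, the theorem keeps the optimal number of measurements in \cite{KL} while removing almost all of their independence. Every set of $q$ rows of the Fourier matrix has $\rho=n/q$. Hence $m=O(n)$ intensities suffice for every set of $q\le n/\log n$ frequencies. For example, all real flat signals can be recovered from the lowest $n/\log n$ frequencies of $O(\log n)$ Bernoulli-masked copies. This uses $O(n\log n)$ random signs in place of order $n^2$. The case $q=1$ gives back the recovery guarantees of \cite[Thms.~V.1 and V.2]{KL} and \cite[Thms.~2 and 3]{KS}, although without the explicit constants of \cite{KS}.

Second, the bound is optimal for every set of frequencies. With fewer than $c(n/q+\log n)$ masks, stable uniqueness fails with high probability (Theorem~\ref{thm-unique}). Thus, up to constants, the number of phase masks required depends only on how many frequencies are recorded, and not on which ones.

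Third, no group structure or orthogonality is used. The theorem applies equally to multidimensional Fourier transforms, to frequencies off the grid, and to Hadamard matrices.

The main difficulty is to obtain the \emph{sum} of $\rho$ and $\log n$ in \eqref{eq-intro}. A worst-case signal depends on the masks. Locating one of its large entries takes about $\log n$ bits, and $\bB$ can amplify the resulting bias, in mean square, by a factor $\rho$. Counting supports in the usual way therefore multiplies $\rho$ by a logarithm. This costs nothing for complete patterns, where $\rho=1$, but it loses the order $m=O(n)$ between the extremes. We construct a code for the unit ball, adapted to $\bB$, in which the groups of coordinates that $\bB$ amplifies are cheap to describe (Lemma~\ref{lem-code}).

Several tools come from earlier work. Cherapanamjeri and Nelson \cite{CN} revealed a vector scale by scale to prove a uniform law for complete Hadamard transforms with polylogarithmically many Gaussian masks. Bounding selection bias by mutual information is due to Russo and Zou \cite{RZ}; see \cite{AAV} for a multiscale version and \cite{CR} for the link between chaining and codes. Our treatment of flatness uses a construction of Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW}, whose coherence threshold $1/2$ in factor analysis corresponds to $\mu^2<1/2$.

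\subsection{Outline of the Paper, and Notation}

Section~\ref{sec-prelim} describes the model. Sections~\ref{sec-unique} and~\ref{sec-phaselift} contain the results on stable uniqueness and on PhaseLift. Section~\ref{sec-outline} reduces the main theorem to two lemmas, which are proved in Sections~\ref{sec-kappa}--\ref{sec-inj}. Open questions appear in Section~\ref{sec-discussion}.

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The operator, Frobenius and trace norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The matrix $\bH_\off$ is $\bH$ with its diagonal set to zero. Relative entropy and mutual information, in natural units, are denoted by $\KL(\cdot\,\|\,\cdot)$ and $I(\cdot\,;\cdot)$. We use standard facts about them from \cite{CT,BLM}, and about subgaussian variables from \cite{V}. The constant $C$ may change from line to line and depends only on the parameter $K$ below. The constant $C_T$ may also depend on $T$.

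\section{Preliminaries}\label{sec-prelim}

Signals lie in $\FF^n$, where $\FF$ is $\RR$ or $\CC$. The mask entries $d_{\ell j}$ are independent copies of a real or complex random variable $\xi$, whose law $\calD$ satisfies
\begin{equation}\label{eq-D}
\EE\xi=0,\qquad \EE\abs{\xi}^2=1,\qquad \EE e^{\abs{\xi}^2/K^2}\le2 .
\end{equation}
Put $\tau=\EE\xi^2$ and $C_4=\EE\abs{\xi}^4\ge1$.

The matrix $\bB\in\CC^{q\times n}$ is deterministic, with $\abs{b_{kj}}=1$. Its normalized columns $\bu_j=q^{-1/2}(b_{kj})_{k\in[q]}$ are unit vectors, and
\begin{equation}\label{eq-rho}
\rho:=\frac{\norm{\bB}^2}{q}=\Bigl\lVert\sum_{j=1}^n\bu_j\bu_j^*\Bigr\rVert\in[1,n].
\end{equation}
For a nonempty $\Omega\subset\{0,\dots,n-1\}$, let $\bF_\Omega$ have entries $e^{-2\pi\ii kj/n}$, $k\in\Omega$, $j\in[n]$. Its rows are orthogonal, so $\rho=n/q$ with $q=\abs{\Omega}$.

The measurement vectors are $\ba_{\ell k}=(b_{kj}d_{\ell j})_{j\in[n]}$. For Hermitian $\bH$ we write $\bH[\ba]=\ba^T\bH\bar\ba$, so that $(\bx\bx^*)[\ba]=\abs{\ba^T\bx}^2$. The sampling operator is
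\[
\calA(\bH)=\bigl(\bH[\ba_{\ell k}]\bigr)_{\ell\in[L],\,k\in[q]},
\]
and \eqref{eq-data} reads $\by=\calA(\bx\bx^*)+\bw$. Inside an expectation, $\ba$ denotes a copy of $\ba_{1k}$ with $k$ uniform on $[q]$. Conditionally on $k$, it has independent centered subgaussian entries. Therefore $\EE\abs{\ba^T\bz}^2=\norm{\bz}_2^2$ and $\EE\abs{\ba^T\bz}^8\le C\norm{\bz}_2^8$. The spectral decomposition and Minkowski's inequality then give
\begin{equation}\label{eq-L4}
(\EE\,\bH[\ba]^4)^{1/4}\le C\norm{\bH}_* .
\end{equation}

Some nondegeneracy is necessary, since real measurement vectors cannot distinguish $\bx$ from $\bar\bx$. Set $\gamma_{jl}=\frac1q\sum_k(b_{kj}\bar b_{kl})^2$ and
\begin{equation}\label{eq-eta}
\eta=\min_{j\ne l}\ \min_{h\in\FF,\,\abs{h}=1}\bigl(1+\abs{\tau}^2\re(\gamma_{jl}h^2)\bigr).
\end{equation}
This number is bounded below, independently of $n$ and $q$, in each of the following cases.
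\begin{itemize}
\item[(E1)] If $\abs{\tau}<1$, then $\eta\ge1-\abs{\tau}^2$ for every $\bB$ and both fields.
\item[(E2)] If $\FF=\RR$ and $\bB$ is real, then $\eta\ge1$ for every $\calD$.
\item[(E3)] If $\FF=\RR$ and $\bB=\bF_{\{0,\dots,q-1\}}$, then $\eta\ge7/32$ for every $\calD$.
\end{itemize}
Only (E3) needs an argument. Here $1+\re\gamma_{jl}=\frac2q\sum_{k=0}^{q-1}\cos^2k\phi$ with $\phi=2\pi(j-l)/n$. Summing the inequality $\cos^2k\phi+\cos^22k\phi\ge7/16$ over $0\le k\le(q-1)/2$ shows that this is at least $7/32$.

\begin{definition}[\cite{KL}]
A vector $\bx$ is \emph{$\mu$-flat} if $\norm{\bx}_\infty\le\mu\norm{\bx}_2$.
\end{definition}

\section{Stable Uniqueness}\label{sec-unique}

\subsection{The Number of Masks}

\begin{definition}
The measurements are \emph{$\alpha$-stable} on a set of signals if all $\bx,\tx$ in the set satisfy
\[
\tfrac1m\norm{\calA(\bx\bx^*-\tx\tx^*)}_1\ge\alpha\norm{\bx\bx^*-\tx\tx^*}_* .
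\]
\end{definition}

When $\bx^*\tx$ is real, computing the two nontrivial eigenvalues gives
\begin{equation}\label{eq-ranktwo}
\norm{\bx\bx^*-\tx\tx^*}_*=\norm{\bx-\tx}_2\norm{\bx+\tx}_2 .
\end{equation}
So this is the notion of stability in \cite{EM,KL}, normalized by $m$.

\begin{theorem}\label{thm-unique}
Let $\calD$ satisfy \eqref{eq-D}, let $0<\mu<1/\sqrt2$, and let $\bB=\bF_\Omega$ with $\abs{\Omega}=q$. The constants below do not depend on $n$ or $\Omega$.
\begin{itemize}
\item[(a)] Assume (E1) or (E3). There are $C_1,c_1,\alpha>0$ such that, if $L\ge C_1(n/q+\log n)$, then with probability at least $1-e^{-c_1L}$ the measurements are $\alpha$-stable on the $\mu$-flat vectors of $\FF^n$.
\item[(b)] For every $\alpha>0$ there are $c_2,n_0>0$ such that, if $n\ge n_0$ and $L\le c_2(n/q+\log n)$, then with probability at least $1-e^{-\sqrt n/24}$ the measurements are not $\alpha$-stable on the $\mu$-flat vectors of $\RR^n$. If $\calD$ has an atom, then with this probability two such vectors $\bx\ne\pm\tx$ have identical measurements.
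\end{itemize}
\end{theorem}

Part (a) is a special case of Theorem~\ref{thm-main}. The logarithmic lower bounds in \cite{GKK,HL} concern masks with erasures. To cover phase masks as well, we use translations.

\subsection{Proof of the Lower Bound}

Suppose first that $n/q\ge\log n$. For $c_2<1/4$ we have $2m<n$, so some nonzero $\bv\in\RR^n$ solves all the equations $\ba_{\ell k}^T\bv=0$. Take $\bx=(1,\dots,1)$ and $\tx=\bx+t\bv$. If $n>\mu^{-2}$ and $t>0$ is small, both vectors are $\mu$-flat, and their measurements agree.

Now suppose that $n/q<\log n$, so $L\le2c_2\log n$. Let $U$ be the closed disc of radius $\eps$ about a point $\xi_0$ in the support of $\calD$. If $\calD$ has an atom, let $\xi_0$ be an atom and $\eps=0$. Otherwise choose $\eps>0$ with $2\eps(\abs{\xi_0}+\eps)<\alpha$. In both cases $\calD(U)>0$.

Let $S$ be the set of odd $j<n$ such that $d_{\ell j},d_{\ell,j+1}\in U$ for all $\ell$. Each odd $j<n$ belongs to $S$ independently, with probability $\calD(U)^{2L}$. This is at least $n^{-1/2}$ if $c_2$ is small. Then $\EE\abs{S}\ge\sqrt n/3$, and Chernoff's bound gives $\abs{S}\ge\sqrt n/6$ with the stated probability.

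On this event, let $\bx$ have entries $s_j\abs{S}^{-1/2}$ on $S$ and zeros elsewhere, where the $s_j$ are independent uniform signs. Let $\tx$ be its translate by one position. These vectors are orthonormal, and they are $\mu$-flat for large $n$. Translation multiplies a Fourier coefficient by a phase, so their $(\ell,k)$ measurements are $\abs{Z}^2$ and $\abs{Z'}^2$, where
\[
Z=\sum_{j\in S}\frac{s_jb_{kj}d_{\ell j}}{\sqrt{\abs{S}}},\qquad
Z'=\sum_{j\in S}\frac{s_jb_{kj}d_{\ell,j+1}}{\sqrt{\abs{S}}}.
\]
By Cauchy--Schwarz over the signs,
\begin{align*}
\EE_s\bigl\lvert\abs{Z}^2-\abs{Z'}^2\bigr\rvert
&\le\bigl(\EE_s\abs{Z-Z'}^2\,\EE_s\abs{Z+Z'}^2\bigr)^{1/2}\\
&\le4\eps(\abs{\xi_0}+\eps)<2\alpha .
\end{align*}
Since $\norm{\bx\bx^*-\tx\tx^*}_*=2$, averaging over $(\ell,k)$ shows that some choice of signs violates $\alpha$-stability. If $\eps=0$, the measurements coincide. \qed

\section{PhaseLift}\label{sec-phaselift}

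We use the same convex program as \cite{CL,KL,KS}:
\begin{equation}\label{eq-phaselift}
\text{minimize }\norm{\calA(\bX)-\by}_1\ \text{ over }\bX\in\FF^{n\times n},\ \bX\succeq0 .
\end{equation}

\begin{theorem}\label{thm-main}
For all $K,\eta_0>0$ and $0<\mu<1/\sqrt2$ there are $C_1,c_1,\alpha>0$ with the following property. Let $\calD$ satisfy \eqref{eq-D}, let $\bB$ be any $q\times n$ matrix with unimodular entries such that $\eta\ge\eta_0$, and let
\[
L\ge C_1(\rho+\log n).
\]
Then with probability at least $1-e^{-c_1L}$,
\begin{equation}\label{eq-main}
\tfrac1m\norm{\calA(\bX-\bx\bx^*)}_1\ge\alpha\norm{\bX-\bx\bx^*}_*
\end{equation}
for all $\mu$-flat $\bx\in\FF^n$ and all $\bX\succeq0$ in $\FF^{n\times n}$. On this event, for every $\mu$-flat $\bx$ and every noise vector $\bw$, each solution $\widehat\bX$ of \eqref{eq-phaselift} satisfies
\begin{equation}\label{eq-error}
\norm{\widehat\bX-\bx\bx^*}_*\le E:=\frac{2\norm{\bw}_1}{\alpha m}.
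\end{equation}
If $\widehat\bx$ is a leading eigenvector of $\widehat\bX$ with $\norm{\widehat\bx}_2^2=\norm{\widehat\bX}$, and $\bx\neq0$, then
\begin{equation}\label{eq-vector}
\min_\phi\norm{\widehat\bx-e^{\ii\phi}\bx}_2\le\min\bigl\{\sqrt{2E},\ 2E/\norm{\bx}_2\bigr\}.
\end{equation}
If $C_4>1$, the same statements hold for all $\bx\in\FF^n$, with constants depending only on $K$, $\eta_0$ and $C_4$.
\end{theorem}

\begin{remark}
For phase masks the range of $\mu$ cannot be enlarged. The signal $\bx_\phi=(\cos\phi,\sin\phi,0,\dots,0)$ has measurements $1+\sin(2\phi)\re(a_1\bar a_2)$. Thus $\bx_{\pi/4+\eps}$ and $\bx_{\pi/4-\eps}$ are indistinguishable, which excludes $\mu>1/\sqrt2$. Their measurements differ from those of $\bx_{\pi/4}$ by $O(\eps^2)$, while the lifted distance is of order $\eps$. So \eqref{eq-main} also fails at $\mu=1/\sqrt2$.
\end{remark}

\section{Proof Outline}\label{sec-outline}

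We first bound the expectation of the left side of \eqref{eq-main}. We then show that the empirical value is never much smaller.

\subsection{The Expected Measurements}

For Hermitian $\bH$, let $\kappa(\bH)=\EE\abs{\bH[\ba]}$. Flatness and nondegeneracy enter only through the next lemma.

\begin{lemma}\label{lem-kappa}
Let $\eta\ge\eta_0>0$ and $\mu<1/\sqrt2$. There is $\alpha=\alpha(K,\eta_0,\mu)>0$ such that
\[
\kappa(\bX-\bx\bx^*)\ge2\alpha\norm{\bX-\bx\bx^*}_*
\]
for all $\mu$-flat $\bx\in\FF^n$ and all $\bX\succeq0$ in $\FF^{n\times n}$. If $C_4>1$, this holds for all $\bx\in\FF^n$, with $\alpha=\alpha(K,\eta_0,C_4)$.
\end{lemma}

\subsection{Injectivity of the Sampling Operator}

\begin{lemma}\label{lem-inj}
For every $\eps>0$ there are $C_1,c_1>0$, depending only on $K$ and $\eps$, such that the following holds when $L\ge C_1(\rho+\log n)$. With probability at least $1-e^{-c_1L}$, every Hermitian $\bH$ satisfies
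\[
\tfrac1m\norm{\calA(\bH)}_1\ge\kappa(\bH)-\eps\norm{\bH}_* .
\]
\end{lemma}

There is no restriction on the rank of $\bH$. In Section~\ref{sec-inj} we derive this lemma from a statement about linear forms. For $T\ge1$, define
\begin{align*}
\Phi(\bz)&=\frac1m\sum_{\ell,k}e^{\ii T\re\ba_{\ell k}^T\bz}-\EE e^{\ii T\re\ba^T\bz},\\
\Delta_T&=\sup\{\abs{\Phi(\bz)}:\bz\in\CC^n,\ \norm{\bz}_2\le1\}.
\end{align*}

\begin{prop}\label{prop-cf}
For every $L\ge1$,
\[
\EE\Delta_T\le C_T\Bigl(\frac{\rho+\log n}{L}\Bigr)^{1/6}.
\]
\end{prop}

To prove this, we describe a nearly worst-case $\bz$ in stages, using the following code. The length of a binary string $\omega_t$ is denoted by $\abs{\omega_t}$.

\begin{lemma}\label{lem-code}
Let $0<\delta\le1/2$, and let $J$ be an integer with $2^J\ge3\sqrt n$. There is a finite set $\calC$ of sequences $\omega=(\omega_0,\dots,\omega_J)$ of binary strings with the following properties. Each $\omega\in\calC$ determines a vector $\bz=\bz(\omega)$ in the unit ball of $\CC^n$ and a partition of $[n]$ into possibly empty sets $S_0,\dots,S_J$. Moreover:
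\begin{itemize}
\item[(a)] For each $t$, the set of strings occurring as $\omega_t$ is prefix-free. The string $\omega_t$ determines $\omega_0,\dots,\omega_{t-1}$, the set $S_t$, and the entries $z_j$ for $j\in S_t$.
\item[(b)] The vectors $\bz(\omega)$ form a $\delta$-net of the unit ball.
\item[(c)] Every $\omega\in\calC$ satisfies
\[
\sum_{t=0}^J4^{-t}\abs{\omega_t}\le C\delta^{-2}(\rho+\log n).
\]
\item[(d)] For every $\omega\in\calC$ and all $\beta_1,\dots,\beta_n\in\CC$,
\[
\Bigl\lVert\sum_{j=1}^nz_j\beta_j\bu_j\Bigr\rVert_2^2\le36\sum_{t=0}^J4^{-t}\sum_{j\in S_t}\abs{\beta_j}^2 .
\]
In particular, $\abs{z_j}\le6\cdot2^{-t}$ for $j\in S_t$.
\end{itemize}
\end{lemma}

In the application, $\beta_j$ is the bias of a mask entry caused by knowing the description up to stage $t$. The sum of $\abs{\beta_j}^2$ over $S_t$ is controlled, in expectation, by the description length divided by $L$. The weights in (c) and (d) match, and no factor $\rho$ appears in (d). This is why $\rho$ and $\log n$ add.

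\subsection{Combining the Pieces}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Lemma~\ref{lem-kappa} and Lemma~\ref{lem-inj}, with $\eps=\alpha$, give \eqref{eq-main}. Since $\bx\bx^*$ is feasible, $\norm{\calA(\widehat\bX)-\by}_1\le\norm{\bw}_1$. Hence $\norm{\calA(\widehat\bX-\bx\bx^*)}_1\le2\norm{\bw}_1$, and \eqref{eq-error} follows.

The matrix $\widehat\bx\widehat\bx^*$ is a best approximation of $\widehat\bX$ of rank at most one in trace norm, so $\norm{\widehat\bx\widehat\bx^*-\bx\bx^*}_*\le2E$. Choose the phase of $\bx$ so that $\bx^*\widehat\bx\ge0$. Then $\norm{\widehat\bx+\bx}_2$ is at least $\norm{\bx}_2$ and at least $\norm{\widehat\bx-\bx}_2$. Now \eqref{eq-ranktwo} gives \eqref{eq-vector}.
\end{proof}

\section{Lower Bounds on $\kappa$}\label{sec-kappa}

This section proves Lemma~\ref{lem-kappa}. Put $\bH=\bX-\bx\bx^*$.

\textbf{Part 1: The second moment.}
This calculation extends those in \cite{KL,KS}. For a fixed row $k$,
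\[
\bH[\ba]=\Tr\bH+\sum_j(\abs{a_j}^2-1)H_{jj}+\sum_{j<l}2\re(a_j\bar a_lH_{jl}).
\]
The summands are orthogonal in $L_2$, because the $a_j$ are independent and centered. Taking second moments and averaging over $k$ gives
\begin{align}
\EE\,\bH[\ba]^2&=(\Tr\bH)^2+(C_4-1)\sum_jH_{jj}^2\notag\\
&\quad+\sum_{j\ne l}\bigl(\abs{H_{jl}}^2+\abs{\tau}^2\re(\gamma_{jl}H_{jl}^2)\bigr).\label{eq-second}
\end{align}
By \eqref{eq-eta}, the last sum is at least $\eta_0\norm{\bH_\off}_F^2$.

\textbf{Part 2: The role of flatness.}
Let $N=\abs{\Tr\bH}+\norm{\bH_\off}_F$. We claim that, for $\mu$-flat $\bx$,
\begin{equation}\label{eq-flat}
\norm{\bH}_*\le9(1-2\mu^2)^{-1/2}N .
\end{equation}
This is clear if $\bx=0$. Otherwise rescale so that $\norm{\bx}_2=1$, and put
\[
p_j=\abs{x_j}^2,\quad \bPi=\bI-\bx\bx^*,\quad \bP=\bPi\bH\bPi=\bPi\bX\bPi\succeq0 .
\]
As in \cite{SCPW}, we look for a matrix $\bY=\bPi\diag(\lambda_j)\bPi$ with unit diagonal. Set
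\[
A=\sum_j\frac{p_j^2}{1-2p_j},\quad s=\frac1{1+A},\quad \lambda_j=1+\frac{sp_j}{1-2p_j}.
\]
Then $\lambda_j\ge1$ and $\sum_lp_l\lambda_l=2-s$, so
\[
Y_{jj}=(1-2p_j)\lambda_j+p_j\sum_lp_l\lambda_l=1 .
\]
Also $\sum_j(\lambda_j-1)=s(1+2A)\le2$. Thus $\norm{\bY-\bPi}_F\le2$ and $\norm{\bY-\bI}_F\le3$. Since $\bY-\bI$ has zero diagonal,
\[
\Tr\bP\le\Tr(\bY\bH)\le\Tr\bH+3\norm{\bH_\off}_F\le3N .
\]

Next, $\bH-\bP=\bx\bv^*+\bv\bx^*$ with $\bv=\bH\bx-\frac12(\bx^*\bH\bx)\bx$. The number $\bx^*\bv$ is real, so $\norm{\bH-\bP}_F^2\ge2\norm{\bv}_2^2$. The squared diagonal entries of $\bH-\bP$ sum to at most $4\mu^2\norm{\bv}_2^2\le2\mu^2\norm{\bH-\bP}_F^2$. Consequently,
\[
\sqrt{1-2\mu^2}\,\norm{\bH-\bP}_F\le\norm{(\bH-\bP)_\off}_F\le4N .
\]
Finally, $\norm{\bH}_*\le\Tr\bP+\sqrt2\norm{\bH-\bP}_F$, which proves \eqref{eq-flat}.

\textbf{Part 3: The first moment.}
For flat $\bx$, \eqref{eq-second} and \eqref{eq-flat} give $\EE\,\bH[\ba]^2\ge c\norm{\bH}_*^2$, with $c=c(\eta_0,\mu)>0$. For arbitrary $\bx$, the matrix $\bH$ has at most one negative eigenvalue, so $\norm{\bH}_*\le\Tr\bH+2\norm{\bH}_F$. If $C_4>1$, then \eqref{eq-second} gives the same lower bound with $c=c(\eta_0,C_4)$.

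For $\bH\ne0$, H\"older's inequality yields
\[
\kappa(\bH)\ge(\EE\,\bH[\ba]^2)^{3/2}\,(\EE\,\bH[\ba]^4)^{-1/2}.
\]
Together with \eqref{eq-L4}, this proves the lemma. \qed

\section{Constructing the Code}\label{sec-code}

This section proves Lemma~\ref{lem-code}. Fix $\bx\in\CC^n$ with $\norm{\bx}_2\le1$. We construct a codeword $\omega$ with $\norm{\bx-\bz(\omega)}_2\le\delta$, and let $\calC$ be the set of all codewords so obtained.

\textbf{Part 1: Weights for the coordinates.}
Let $p=\lceil8\log(4n)\rceil$. We claim that there is $\bQ\in\CC^{p\times q}$, with $\norm{\bQ}_F^2\le8$, such that the weights $\theta_j=\norm{\bQ\bu_j}_2^2$ satisfy $\theta_j\ge1/n$ and
\begin{equation}\label{eq-dom}
\sum_{j=1}^n\frac{\abs{x_j}^2}{\theta_j}\,\bu_j\bu_j^*\preceq\bI .
\end{equation}
This is a factorization of Pietsch type. We obtain it from the optimality condition familiar in maximum-likelihood tomography \cite{Hr}.

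Let $r_j=\abs{x_j}^2+1/n$ and $r=\sum_jr_j\le2$. Choose $\bLam$ to maximize
\[
\sum_jr_j\log(\bu_j^*\bLam\bu_j)\quad\text{over }\bLam\succeq0,\ \Tr\bLam=r .
\]
A maximizer exists by compactness and upper semicontinuity. All the numbers $\bu_j^*\bLam\bu_j$ are positive, because the objective is finite at $r\bI/q$. For a unit vector $\bv$, the derivative in the feasible direction $r\bv\bv^*-\bLam$ is nonpositive. This says that
\begin{equation}\label{eq-kkt}
\sum_j\frac{r_j\abs{\bv^*\bu_j}^2}{\bu_j^*\bLam\bu_j}\le1 .
\end{equation}
Taking $\bv=\bu_j$ gives $\bu_j^*\bLam\bu_j\ge r_j\ge1/n$.

We now apply a Johnson--Lindenstrauss projection. Let $\bG\in\CC^{p\times q}$ have independent circular complex Gaussian entries of variance $1/p$, and put $\bQ=\sqrt2\,\bG\bLam^{1/2}$. By the lower tail bound for a chi-squared variable, $\norm{\bQ\bu_j}_2^2<\bu_j^*\bLam\bu_j$ has probability at most $e^{-p/8}\le1/(4n)$. By Markov's inequality, $\norm{\bQ}_F^2>8$ has probability at most $1/2$. Some $\bG$ avoids all these events, and then \eqref{eq-kkt} proves the claim.

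By \eqref{eq-rho}, the weights also satisfy
\begin{equation}\label{eq-theta}
\theta_j\le8,\qquad\sum_j\theta_j\le\rho\norm{\bQ}_F^2\le8\rho .
\end{equation}

\textbf{Part 2: The encoder.}
We group the coordinates by the size of $\theta_j$. To identify the groups, we transmit successive approximations of $\bQ$ by perceptron-type corrections. (The use of mistake bounds to obtain short descriptions appears in \cite{Zh}.)

Fix a $1/4$-net $\mathcal E$ of the unit sphere of $\CC^p$, independent of $\bx$, with $\abs{\mathcal E}\le9^{2p}$. Start with $\widehat\bQ=0$. For $t=0,\dots,J$, carry out three steps.
\begin{enumerate}
\item While some $j$ has $\norm{(\bQ-\widehat\bQ)\bu_j}_2>2^{-t}$, choose such a $j$ and an $\be\in\mathcal E$ with
\[
\re\,\be^*(\bQ-\widehat\bQ)\bu_j\ge\tfrac34\,2^{-t}.
\]
Add $2^{-t}\be\bu_j^*$ to $\widehat\bQ$. Transmit a bit $1$, followed by a fixed-length label of $(j,\be)$. When no such $j$ remains, transmit a bit $0$.
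\item Let $S_t$ consist of the indices $j$ outside $S_0\cup\dots\cup S_{t-1}$ for which $\norm{\widehat\bQ\bu_j}_2\ge2\cdot2^{-t}$. Nothing is transmitted.
\item For $j\in S_t$, in increasing order, obtain $z_j$ by rounding the real and imaginary parts of $x_j$ towards zero to integer multiples of
\[
g_t=\delta\,2^{-t}/(4\sqrt\rho).
\]
Transmit each of the two integers as a sign bit, its absolute value in unary, and a terminating bit.
\end{enumerate}
Let $\omega_t$ be everything transmitted up to the end of stage $t$.

A correction at stage $t$ decreases $\norm{\bQ-\widehat\bQ}_F^2$ by at least $\frac32 4^{-t}-4^{-t}=\frac12 4^{-t}$. So every stage terminates, and the numbers $n_t$ of corrections satisfy
\begin{equation}\label{eq-mistakes}
\sum_t4^{-t}n_t\le16 .
\end{equation}

A decoder who knows $\bB$, $\delta$ and $\mathcal E$ can reproduce $\widehat\bQ$, hence $S_t$, and hence the entries $z_j$ for $j\in S_t$. The decoder also recognizes the end of each stage without reading further. This proves (a).

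\textbf{Part 3: The remaining properties.}
After step 1 of stage $t$, each $\norm{\widehat\bQ\bu_j}_2$ is within $2^{-t}$ of $\sqrt{\theta_j}$. Since $\sqrt{\theta_j}\ge n^{-1/2}\ge3\cdot2^{-J}$, every index is selected by stage $J$. Moreover,
\begin{equation}\label{eq-level}
4^{-t}\le\theta_j\le36\cdot4^{-t}\qquad(j\in S_t).
\end{equation}
The lower bound holds because $j$ is selected at stage $t$. For $t\ge1$, the upper bound holds because $j$ was not selected at stage $t-1$. For $t=0$, it follows from \eqref{eq-theta}. In particular,
\begin{equation}\label{eq-sizes}
\sum_t4^{-t}\abs{S_t}\le8\rho .
\end{equation}

Rounding gives $\abs{z_j}\le\abs{x_j}$, so $\bz$ lies in the unit ball. By \eqref{eq-sizes},
\[
\norm{\bx-\bz}_2^2\le2\sum_tg_t^2\abs{S_t}\le\delta^2 .
\]
This proves (b).

A label $(j,\be)$ takes at most $C\log n$ bits. Hence the number $\lambda_t$ of bits sent during stage $t$ satisfies
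\[
\lambda_t\le1+Cn_t\log n+C\sum_{j\in S_t}\bigl(1+\abs{x_j}^2/g_t^2\bigr).
\]
Using \eqref{eq-mistakes}, \eqref{eq-sizes} and $4^{-t}/g_t^2=16\rho/\delta^2$, we obtain
\[
\sum_t4^{-t}\lambda_t\le C(\log n+\rho/\delta^2).
\]
Since $\abs{\omega_t}=\lambda_0+\dots+\lambda_t$, we have $\sum_t4^{-t}\abs{\omega_t}\le\frac43\sum_t4^{-t}\lambda_t$. This proves (c), and it shows that $\calC$ is finite.

Finally, let $\bv$ be a unit vector. Cauchy--Schwarz, \eqref{eq-dom} and $\abs{z_j}\le\abs{x_j}$ give
\[
\Bigl\lvert\sum_jz_j\beta_j\,\bv^*\bu_j\Bigr\rvert^2\le\sum_j\theta_j\abs{\beta_j}^2 .
\]
With \eqref{eq-level}, this proves (d). \qed

\section{Proof of Proposition~\ref{prop-cf}}\label{sec-cf}

Put $\delta=((\rho+\log n)/L)^{1/6}$. Since $\Delta_T\le2$, we may assume $\delta\le1/2$. Let $t_0=\lceil\log_2(1/\delta)\rceil$, and take the code $\calC$ of Lemma~\ref{lem-code} with some $J>t_0$.

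\textbf{Part 1: Information about a single mask.}
Let $\omega\in\calC$ be any measurable function of the masks. Let $\chi$ be another such function, with values in a fixed finite set $\mathcal X$ such that
\begin{equation}\label{eq-side}
\log\abs{\mathcal X}\le C\delta^{-2}\log n .
\end{equation}
Write $Y_t=(\chi,\omega_t)$. Let $\bd$ be one of the $L$ masks, with its index chosen uniformly and independently. Then $\bd$ has law $\calD^{\otimes n}$.

Convexity of relative entropy and independence of the masks give
\[
I(Y_t;\bd)\le\frac1L\sum_\ell I(Y_t;\bd_\ell)\le\frac1LI(Y_t;\bd_1,\dots,\bd_L).
\]
The last mutual information is at most the entropy of $Y_t$. By Lemma~\ref{lem-code}(a) and Kraft's inequality, this entropy is at most $\log\abs{\mathcal X}+\EE\abs{\omega_t}$. Lemma~\ref{lem-code}(c) now yields
\begin{equation}\label{eq-info}
\sum_t4^{-t}I(Y_t;\bd)\le\frac{C(\rho+\log n)}{\delta^2L}=C\delta^4 .
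\end{equation}

\textbf{Part 2: A martingale decomposition.}
Write $\bz=\bz(\omega)$. Order the pairs $(t,j)\in\{0,\dots,J\}\times[n]$ lexicographically. Let $\calG_{tj}$ be the $\sigma$-field generated by $Y_t$ and by the restriction of $\bd$ to
\[
S_0\cup\dots\cup S_{t-1}\cup\{l\in S_t:l<j\}.
\]
By Lemma~\ref{lem-code}(a), these $\sigma$-fields increase.

On the event $\{j\in S_t\}$, let $z_{tj}=z_j$, let $\nu_{tj}$ be the conditional law of $d_j$ given $\calG_{tj}$, let $\beta_{tj}$ be its mean, and let $h_{tj}=\KL(\nu_{tj}\|\calD)$. Off this event, set $z_{tj}=\beta_{tj}=h_{tj}=0$. These three variables are $\calG_{tj}$-measurable, and $\sum_{t,j}\abs{z_{tj}}^2\le1$.

Conditionally on $Y_t$, the sets $S_0,\dots,S_t$ are fixed. Apply the chain rule to the relative entropy of the conditional law of $\bd$ with respect to $\calD^{\otimes n}$, listing the coordinates in these sets first and in the order above. All terms are nonnegative. Keeping those from $S_t$ and averaging over $Y_t$ gives
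\[
\EE\sum_jh_{tj}\le I(Y_t;\bd).
\]
By \eqref{eq-info} and $\abs{z_{tj}}\le6\cdot2^{-t}$,
\begin{equation}\label{eq-budget}
\EE\sum_{t,j}\abs{z_{tj}}^2h_{tj}\le36\,\EE\sum_{t,j}4^{-t}h_{tj}\le C\delta^4 .
\end{equation}

For $k\in[q]$, let $W_k=\re\sum_jb_{kj}z_jd_j$. For a cutoff $s\in\{-1,t_0\}$, decompose $W_k=U_k+M_k+R_k$, where
\begin{align*}
U_k&=\re\sum_{t\le s}\sum_jb_{kj}z_{tj}d_j,\\
M_k&=\re\sum_{t>s}\sum_jb_{kj}z_{tj}(d_j-\beta_{tj}),\\
R_k&=\re\sum_{t>s}\sum_jb_{kj}z_{tj}\beta_{tj}.
\end{align*}
The summands of $M_k$ are martingale differences. Lemma~\ref{lem-change} in the Appendix and \eqref{eq-budget} give
\begin{equation}\label{eq-M}
\EE M_k^2\le C\,\EE\sum_{t,j}\abs{z_{tj}}^2(1+h_{tj})\le C .
\end{equation}
The same lemma gives $\abs{\beta_{tj}}^2\le Ch_{tj}$. Since Lemma~\ref{lem-code}(d) holds for all coefficients, it applies to each realization of the biases. Hence
\begin{equation}\label{eq-R}
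\EE\,\frac1q\sum_kR_k^2\le36\,\EE\sum_{t,j}4^{-t}\abs{\beta_{tj}}^2\le C\delta^4 .
\end{equation}

\textbf{Part 3: Reduction to the net.}
Consider the seminorm
\[
\bv\mapsto\Bigl(\frac1m\sum_{\ell,k}(\re\ba_{\ell k}^T\bv)^2\Bigr)^{1/2}
\]
on $\CC^n$, viewed as a real vector space, and let $\Gamma$ be its supremum on the unit ball. By Lemma~\ref{lem-code}(b), $\Gamma$ is at most twice the maximum over the vectors $\bz(\omega)$. Apply Parts 1 and 2 with a maximizing $\omega$, a constant $\chi$, and $s=-1$. Then $U_k=0$, and \eqref{eq-M} and \eqref{eq-R} give
\[
\EE\Gamma^2\le\frac4q\sum_k\EE W_k^2\le C .
\]
The function $\Phi$ is Lipschitz with constant $T(\Gamma+1)$. Therefore
\begin{equation}\label{eq-net}
\EE\Delta_T\le\EE\max_{\omega\in\calC}\abs{\Phi(\bz(\omega))}+CT\delta .
\end{equation}

\textbf{Part 4: Announcing the variances.}
From now on $s=t_0$. For $c\in\CC$, put
\[
v(c)=\EE(\re c\xi)^2=\tfrac12\bigl(\abs{c}^2+\re(\tau c^2)\bigr)\le\abs{c}^2 .
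\]
Each codeword defines numbers
\[
v_k=\sum_{t>t_0}\sum_{j\in S_t}v(b_{kj}z_j)\in[0,1],\qquad k\in[q].
\]
We need to know them approximately before the later stages are revealed. For this we use Maurey's empirical method \cite{Pi}.

The vector $(v_k)_k$ is a linear combination of the $2n+1$ vectors $(1)_k$, $(\re b_{kj}^2)_k$ and $(\im b_{kj}^2)_k$, with coefficients of total absolute value at most $2$. Thus it is a convex combination of $4n+2$ fixed vectors with entries in $[-2,2]$. Draw $r=\lceil4/\delta^2\rceil$ of these vectors independently, according to the convex weights. Their average has variance at most $4/r$ in each entry. Truncating entries to $[0,1]$ can only reduce the error. So there is a fixed set $\mathcal V\subset[0,1]^q$, of size at most $(4n+2)^r$, which contains for each codeword a vector $\widehat\bv$ with
\begin{equation}\label{eq-maurey}
\frac1q\sum_k\abs{v_k-\widehat v_k}\le\delta .
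\end{equation}

Now choose $\omega\in\calC$ and $\zeta\in\{\pm1,\pm\ii\}$ to maximize $\re\zeta\Phi(\bz(\omega))$, breaking ties by a fixed rule. With $\bz=\bz(\omega)$,
\begin{equation}\label{eq-zeta}
\max_{\omega'\in\calC}\abs{\Phi(\bz(\omega'))}\le\sqrt2\,\re\zeta\Phi(\bz).
\end{equation}
Take $\chi=(\zeta,\widehat\bv)$, where $\widehat\bv$ is the vector assigned to $\omega$. Condition \eqref{eq-side} holds, so Parts 1 and 2 apply to this choice.

Let $\bd'\sim\calD^{\otimes n}$ be independent of all the masks. Define $W_k'$ and $U_k'$ using $\bd'$ in place of $\bd$. Then
\begin{equation}\label{eq-diff}
\EE\,\zeta\Phi(\bz)=\frac1q\sum_k\bigl(\EE\,\zeta e^{\ii TW_k}-\EE\,\zeta e^{\ii TW_k'}\bigr).
\end{equation}

\textbf{Part 5: The later stages.}
We use the product argument from the martingale central limit theorem \cite{HH}. Fix $k$ and define
\[
\Theta_k=\zeta\exp\bigl(\ii TU_k-T^2\widehat v_k/2\bigr).
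\]
This is a function of $(Y_{t_0},\bd)$ of modulus at most one, and it is $\calG_{t_0+1,1}$-measurable. For $t>t_0$, put $c_{tj}=Tb_{kj}z_{tj}$ and
\[
F_{tj}=\exp\bigl(\ii\re(c_{tj}(d_j-\beta_{tj}))+v(c_{tj})/2\bigr).
\]
The product of the factors preceding $F_{tj}$ is $\calG_{tj}$-measurable and has modulus at most $e^{T^2/2}$. Since $\abs{z_{tj}}\le3\delta$ for $t>t_0$, Lemma~\ref{lem-change} gives
\[
\bigl\lvert\EE[F_{tj}\mid\calG_{tj}]-1\bigr\rvert\le C_T\abs{z_{tj}}^2\bigl(\delta+\sqrt{h_{tj}}+h_{tj}\bigr).
\]
Write $\prod F_{tj}-1$ as a telescoping sum, and condition each term on its $\calG_{tj}$. By \eqref{eq-budget} and Cauchy--Schwarz,
\[
\Bigl\lvert\EE\,\Theta_k\Bigl(\prod_{t>t_0,\,j}F_{tj}-1\Bigr)\Bigr\rvert\le C_T(\delta+\delta^2+\delta^4).
\]
On the other hand,
\[
\Theta_k\prod_{t>t_0,\,j}F_{tj}=\zeta e^{\ii T(W_k-R_k)}e^{T^2(v_k-\widehat v_k)/2}.
\]
This differs from $\zeta e^{\ii TW_k}$ by at most $C_T(\abs{R_k}+\abs{v_k-\widehat v_k})$. Averaging over $k$ and using \eqref{eq-R} and \eqref{eq-maurey}, we obtain
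\begin{equation}\label{eq-clt}
\frac1q\sum_k\bigl\lvert\EE\,\zeta e^{\ii TW_k}-\EE\Theta_k\bigr\rvert\le C_T\delta .
\end{equation}
The same argument applies with $\bd'$ in place of $\bd$, in which case all $h_{tj}$ and $\beta_{tj}$ vanish. So \eqref{eq-clt} also holds for $W_k'$ and $\Theta_k'=\zeta\exp(\ii TU_k'-T^2\widehat v_k/2)$.

\textbf{Part 6: The early stages.}
The variables $\Theta_k$ and $\Theta_k'$ are the same function of $(Y_{t_0},\bd)$ and $(Y_{t_0},\bd')$, respectively. Pinsker's inequality, \eqref{eq-info} and $4^{t_0}\le4/\delta^2$ give
\[
\abs{\EE\Theta_k-\EE\Theta_k'}\le\sqrt{2I(Y_{t_0};\bd)}\le C\delta .
\]
Together with \eqref{eq-diff} and both versions of \eqref{eq-clt}, this shows that $\abs{\EE\,\zeta\Phi(\bz)}\le C_T\delta$. By \eqref{eq-net} and \eqref{eq-zeta}, $\EE\Delta_T\le C_T\delta$. \qed

\section{Injectivity of the Sampling Operator}\label{sec-inj}

It remains to prove Lemma~\ref{lem-inj}. Put $\eps'=\eps/6$. For a bounded function $f$ on $\CC^n$, write
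\[
D(f)=\frac1m\sum_{\ell,k}f(\ba_{\ell k})-\EE f(\ba).
\]

\textbf{Part 1: Positive semidefinite forms.}
Let $\bP\succeq0$, and let $\bg$ be a circular complex Gaussian vector with covariance $4\bP$. For every fixed $\ba$,
\[
e^{-\bP[\ba]}=\EE_{\bg}\,e^{\ii\re\ba^T\bg}.
\]
By Markov's inequality, $\norm{\bg}_2>T$ has probability at most $4\Tr\bP/T^2$. Hence, simultaneously for all $\bP\succeq0$,
\begin{equation}\label{eq-laplace}
\bigl\lvert D\bigl(e^{-\bP[\,\cdot\,]}\bigr)\bigr\rvert\le\Delta_T+8\Tr\bP/T^2 .
\end{equation}

\textbf{Part 2: Truncation.}
By homogeneity, we may assume $\norm{\bH}_*=1$. Write $\bH=\bH_+-\bH_-$ with $\bH_\pm\succeq0$ and $\Tr\bH_++\Tr\bH_-=1$. For $R>0$, define
\begin{align*}
\psi(u,v)&=\abs{\min\{u,R\}-\min\{v,R\}},\\
f_\bH(\ba)&=\psi(\bH_+[\ba],\bH_-[\ba]).
\end{align*}
For $u,v\ge0$ we have
\[
\abs{u-v}-(u^2+v^2)/R\le\psi(u,v)\le\abs{u-v}.
\]
By \eqref{eq-L4}, we can choose $R=R(K,\eps)$ so that $\EE f_\bH(\ba)\ge\kappa(\bH)-\eps'$ for all such $\bH$. It follows that
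\begin{equation}\label{eq-trunc}
\tfrac1m\norm{\calA(\bH)}_1\ge\kappa(\bH)-\eps'-\Psi,
\end{equation}
where $\Psi=\sup_{\norm{\bH}_*=1}\abs{D(f_\bH)}$.

\textbf{Part 3: Approximation and concentration.}
As a function of $(e^{-u},e^{-v})$, $\psi$ extends continuously to $[0,1]^2$. By the Weierstrass theorem, there are an integer $r$ and coefficients $c_{jl}$, depending only on $R$ and $\eps$, such that
\[
\Bigl\lvert\psi(u,v)-\sum_{j,l=0}^rc_{jl}e^{-ju-lv}\Bigr\rvert\le\eps'\qquad(u,v\ge0).
\]
Let $A=\sum_{j,l}\abs{c_{jl}}$. Each matrix $j\bH_++l\bH_-$ is positive semidefinite with trace at most $r$, so \eqref{eq-laplace} gives
\[
\Psi\le2\eps'+A\Delta_T+8Ar/T^2 .
\]
First choose $T\ge1$ so that $8Ar/T^2\le\eps'$. Then, using Proposition~\ref{prop-cf}, choose $C_1$ so that $A\,\EE\Delta_T\le\eps'$ whenever $L\ge C_1(\rho+\log n)$. These choices depend only on $K$ and $\eps$, and they give $\EE\Psi\le4\eps'$.

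Since $0\le f_\bH\le R$, replacing one mask changes $\Psi$ by at most $R/L$. The bounded differences inequality \cite[Thm.~6.2]{BLM} yields
\[
\Pr[\Psi>5\eps']\le\exp\bigl(-2L(\eps')^2/R^2\bigr).
\]
With \eqref{eq-trunc}, this proves the lemma, and completes the proof of Theorem~\ref{thm-main}. \qed

\section{Discussion}\label{sec-discussion}

Uniform recovery of non-peaky signals from $O(n)$ intensities does not require independent measurement vectors. As many as $n/\log n$ of them may share a mask, and for masks with $\abs{\tau}<1$ their frequencies may be prescribed arbitrarily. Theorem~\ref{thm-unique} shows that this amount of sharing is the largest possible, up to a constant factor.

Our constants do not depend on $n$, $q$ or the particular matrix $\bB$, but the approximation step makes them very large. It would be useful to obtain polynomial dependence on $K$, $1/\eta$ and $1/(1-2\mu^2)$.

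Two structural questions also remain. First, the lower bound is proved for every Fourier submatrix, but \eqref{eq-intro} is not necessary for every $\bB$. If $\bB$ already has sufficiently many independent random rows, one phase mask suffices. We do not know a parameter that determines the number of masks for all transforms. Second, our code is adapted to a single matrix $\bB$. We do not know whether the same bound holds when each mask has its own arbitrary set of $q$ frequencies.

\appendix[Change-of-Measure Bounds]

\begin{lemma}\label{lem-change}
Let $\calD$ satisfy \eqref{eq-D}, and let $\nu$ be a probability measure on $\CC$ with $h=\KL(\nu\|\calD)<\infty$. Then $\int\abs{\xi}^2d\nu\le C(1+h)$, and the mean $\beta$ of $\nu$ satisfies $\abs{\beta}^2\le Ch$. For $c\in\CC$ with $\abs{c}\le T$, and $v(c)=\EE_\calD(\re c\xi)^2$,
\begin{multline*}
\Bigl\lvert e^{v(c)/2}\int e^{\ii\re(c(\xi-\beta))}\,d\nu(\xi)-1\Bigr\rvert\\
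\le C_T\abs{c}^2\bigl(\abs{c}+\sqrt h+h\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
We use the Donsker--Varadhan inequality
\[
\lambda\int F\,d\nu\le h+\log\EE_\calD e^{\lambda F}.
\]
The choice $F=\abs{\xi}^2$, $\lambda=K^{-2}$ proves the first assertion. For $F=\pm\re\xi$ or $\pm\im\xi$, the logarithm is at most $C\lambda^2$ for every $\lambda$. Optimizing over $\lambda>0$ gives $\abs{\beta}^2\le Ch$.

If $F$ is real and $\abs{F}\le\abs{\xi}^2$, then $F$ is subexponential. Thus $\log\EE_\calD e^{\lambda(F-\EE_\calD F)}\le C\lambda^2$ for $\abs{\lambda}\le1/C$. Optimizing in this range gives
\begin{equation}\label{eq-subexp}
\Bigl\lvert\int F\,d\nu-\EE_\calD F\Bigr\rvert\le C(\sqrt h+h).
\end{equation}

Put $X=\re c\xi$, $b=\re c\beta$ and $G=e^{\ii X}-1-\ii X$. Then $\abs{G}\le\abs{c}^2\abs{\xi}^2/2$ and $\abs{\EE_\calD G+v(c)/2}\le C\abs{c}^3$. For $c\ne0$, apply \eqref{eq-subexp} to the real and imaginary parts of $G/\abs{c}^2$. We obtain
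\[
\Bigl\lvert\int e^{\ii X}d\nu-1-\ii b+\frac{v(c)}2\Bigr\rvert\le C\abs{c}^2\bigl(\abs{c}+\sqrt h+h\bigr).
\]
Multiply the expression inside the absolute value by $e^{-\ii b+v(c)/2}$. The assertion then follows from
\begin{align*}
\abs{e^{-\ii b}(1+\ii b)-1}&\le b^2/2\le C\abs{c}^2h,\\
\abs{e^{-\ii b}-1}\,v(c)&\le CT\abs{c}^2\sqrt h,\\
\abs{e^{v(c)/2}(1-v(c)/2)-1}&\le C_T\abs{c}^3 .\qedhere
\end{align*}
\end{proof}

\end{document}
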